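\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bF{\mathbf F}\def\bI{\mathbf I}
\def\bM{\mathbf M}\def\bP{\mathbf P}\def\bS{\mathbf S}\def\bU{\mathbf U}
\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\bd{\mathbf d}\def\be{\mathbf e}\def\bff{\mathbf f}
\def\bg{\mathbf g}\def\bh{\mathbf h}\def\bq{\mathbf q}\def\bs{\mathbf s}
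\def\bt{\mathbf t}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\RR{\mathbb R}\def\CC{\mathbb C}

\begin{document}

\title{Learning Latent Factors from Self-Diversifying Projections:\\ When Over-Estimation Can Replace External Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diversified projections estimate latent factors by weighted cross-sectional averages. They work in short and serially dependent panels, but they need weights that are known in advance to be correlated with the loadings. We construct the weights from the panel itself, using the complex zeros of an empirical moment generating function. The loadings are assumed to be i.i.d., sub-Gaussian and independent of the errors. The errors are thin-tailed, with noise-to-signal ratio $\sigma^2$. Their serial dependence is unrestricted, and if they are bounded, so is their cross-sectional dependence. Suppose the loading distribution has no independent Gaussian component. Then a working number of factors of order $1+\sigma^2$ covers the true factor space consistently, uniformly in the length $T$ of the panel, and no smaller order suffices for any method. The rate is $N^{-1/2}$ when $T$ and the error distribution are fixed. For large fixed $\sigma$, the minimax rate is a power of $N$ whose exponent has order $\sigma^{-2}$. If the (centered) loadings do have a Gaussian component, no bounded working number suffices. We apply the results to factor-augmented inference and to weak factors.
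\end{abstract}

\section{Introduction}

We study the factor model
\begin{equation}\label{model}
x_{it}=\bb_i'\bff_t+u_{it},\qquad i\le N,\quad t\le T,
\end{equation}
with $r$ latent factors $\bff_t$, loadings $\bb_i$ and errors $u_{it}$. In matrix form, $\bX=\bB\bF'+\bU$. Fan and Liao (2022) estimate the factors by the diversified projection $\widehat\bF=\bX'\bW/N$, where $\bW$ is an $N\times R$ matrix of weights. The working number of factors $R$ only has to be an upper bound for $r$. Since the errors are averaged over $i$, serial dependence matters little and $T$ may be small.

These advantages rest on information from outside the panel. The matrix $\bW$ must be independent of $\bU$, and $\bW'\bB/N$ must have $r$ singular values much larger than $N^{-1/2}$. This calls for relevant characteristics, a known pattern in the loadings, or an earlier sample whose errors are independent of the present ones. Without such information the usual choice is principal components (PC), which is inconsistent for finite $T$ under serial correlation (Bai, 2003). Weights computed from $\bX$ look unpromising as well, because they depend on the errors that they are meant to remove.

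This paper shows that the panel can supply its own weights, and that over-estimation is the price. Let $\bx_i=\bF\bb_i+\bu_i\in\RR^T$ be the time series of unit $i$. Choose a direction $\bg\in\RR^T$ and a complex number $\tau$, and set $w_i=\exp(\tau\bg'\bx_i)$. If $\bb_i$ is independent of $\bu_i$ and has moment generating function $\phi$, then
\begin{equation}\label{key}
\E(w_i\bx_i\mid\bu_i)=e^{\tau\bg'\bu_i}\big\{\bF\,\nabla\phi(\tau\bF'\bg)+\phi(\tau\bF'\bg)\,\bu_i\big\}.
\end{equation}
When $\phi(\tau\bF'\bg)=0$, the second term disappears whatever $\bu_i$ is. The weights depend on the errors and still diversify them away. We call them \emph{self-diversifying}.

Neither $\phi$ nor $\bF$ is known, but such a $\tau$ approximately solves the observable equation $\sum_iw_i=0$. This equation has other roots, which come from the errors and in general cannot be told apart from the useful ones. We keep all the roots of small modulus, and so we over-estimate the number of factors.

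Our results concern i.i.d.\ centered sub-Gaussian loadings that are independent of thin-tailed errors with noise-to-signal ratio $\sigma^2$. The errors may be independent across units with any serial dependence, or they may form an arbitrary bounded matrix. As in Fan and Liao (2022), the loss is $\|\bP_{\widehat\bF}\bP_\bF-\bP_\bF\|$, which is small when the estimated space nearly contains the true one.

\begin{enumerate}
\item Suppose the loadings have no independent Gaussian component, as is the case for all bounded loadings. Then a working number $R\asymp1+\sigma^2$ gives consistency uniformly over $T$, $\bF$ and the errors. No method does so with $R$ of smaller order.
\item For such loadings the estimator has the rate $N^{-1/2}$ of ideal external weights when $T$, $\bF$ and the error distribution are fixed. It also has this rate in two broad cases where $T$ is arbitrary. For large fixed $\sigma$ the worst-case rate is slower. Its exponent has order $\sigma^{-2}$, and this order is optimal for bounded $R$.
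\item If the loadings have a Gaussian component, no bounded $R$ gives consistency. For $\sigma\ge1$ and $r\le R\le\min(N,T/4)$, the minimax squared loss has order $\min(1,\sigma^2/R)$.
\end{enumerate}

Earlier work treats over-estimation as a mistake that does little harm. Moon and Weidner (2015) show this for panel regressions with i.i.d.\ normal errors, and Barigozzi and Cho (2020) for modified principal components. Liao, Tong, Wang and Xiu (2026) dispense with external weights by analyzing ordinary PC with $R\ge r$. They assume serially independent errors and $N\asymp T$. Here the extra factors are needed for identification.

Identification through non-normality goes back at least to Reiers\o l (1950). Non-Gaussian component analysis allows any error covariance but needs Gaussian errors (Blanchard et al., 2006). Bonhomme and Robin (2009) and Gassiat, Le Corff and Leh\'ericy (2022) allow non-Gaussian errors but restrict the dependence between their coordinates. We impose neither restriction.

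Three ideas are borrowed from other fields. Exponential reweighting is used in independent component analysis by Yeredor (2000) and by Goyal, Vempala and Xiao (2014). Lane and Bates (1987) separate the components of a convolution through the zero sets of its Fourier transform. Returning a short list that contains the truth is the goal of list-decodable learning (Charikar, Steinhardt and Valiant, 2017), where, unlike here, a fraction of the observations is clean.

Section 2 defines the estimator and states the main results. Section 3 gives two applications and Section 4 concludes. Proofs are in the appendix.

For a matrix or a subspace $\bA$, $\bP_\bA$ is the orthogonal projection onto its span and $\bM_\bA=\bI-\bP_\bA$. The loss above is therefore $\|\bM_{\widehat\bF}\bP_\bF\|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime on a vector or matrix is a transpose without conjugation. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the loading distribution.

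\section{Factor Estimation Using Self-Diversifying Projections}

\subsection{The estimator}

The estimator has two tuning parameters: a number $L$ of directions and a number $n$ of zeros per direction. The working number of factors is $R=4Ln$.

\begin{algo}\label{alg}
Let $N\ge2$ and $d=2Ln$.
\begin{description}
\item[Step 1] Draw $\bg\sim\mathcal N(0,\bI_T/T)$ and set $y_i=\bg'\bx_i$. List the $n$ complex zeros of smallest modulus, with multiplicity, of
$$\widehat m(\tau)=\frac1N\sum_{i=1}^Ne^{\tau y_i}.$$
To a zero $\tau$ that has already appeared $p\ge0$ times in the list, attach the weights $w_i=y_i^pe^{\tau y_i}$. Keep the real and imaginary parts of $N^{-1}\sum_iw_i\bx_i$. (If all $y_i$ are equal, keep nothing.)

\item[Step 2] Carry out Step 1 for $L$ independent directions. The vectors kept span a space $V\subset\RR^T$ of dimension at most $d$, which we call a batch.

\item[Step 3] Compute batches $V_1,\dots,V_J$ from independent directions, with $J\ge8\log N$ odd. Let $\mathcal V=V_1+\dots+V_J$. If $\dim\mathcal V\le R$, let $\widehat\bF$ be a basis of $\mathcal V$. Otherwise choose $R+1$ vectors spanning the largest volume in the set
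$$\mathcal A=\{\bv\in\mathcal V:\ \|\bv\|\le N,\ \med_j\dist(\bv,V_j)\le1\}.$$
Drop the one closest to the span of the others. The remaining $R$ are the columns of $\widehat\bF$.
\end{description}
\end{algo}

The output has the form $\bX'\bW/N$, where the columns of $\bW$ are linear combinations of the weights from Step 1. Steps 1 and 2 only require the roots of scalar functions and weighted averages. A single batch can fail because its directions are unlucky. Step 3 removes this risk while only doubling the dimension. We make no claim about its computational cost.

\subsection{Why the number of factors is over-estimated}

We first state the assumptions.

\begin{ass}[Factors and loadings]\label{a1}
(i) $\bF$ is deterministic, and the eigenvalues of $\bF'\bF/T$ lie in $[1/2,2]$.\\
(ii) The $\bb_i$ are i.i.d.\ with a fixed law $\nu$ on $\RR^r$, $r\ge1$, and are independent of $\bU$. The law $\nu$ is sub-Gaussian, with mean zero and covariance $\bI_r$.
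\end{ass}

Centered loadings describe the case where no external information is available. Every bounded $\bW$ that is independent of $\bB$ then has $\bW'\bB/N=O_P(N^{-1/2})$. Centering is not needed for Algorithm \ref{alg}. Its weights sum to zero, and its batches do not change when a common vector is added to all $\bx_i$. Its guarantees therefore extend to loadings with any mean and to arbitrary time effects.

\begin{ass}[Size of the errors]\label{a2}
The vectors $\bu_1,\dots,\bu_N\in\RR^T$ are independent, with arbitrary and possibly degenerate laws. Let $Q$ be the average of these laws. For $\bu\sim Q$, an independent $\bg\sim\mathcal N(0,\bI_T/T)$ and all real $t$,
$$\E(\|\bu\|^2/T)^2\le3\sigma^4,\qquad \E_\bg\log\E_\bu\cosh(t\,\bg'\bu)\le1+\sigma^2t^2 .$$
\end{ass}

\begin{exm}
(a) Assumption \ref{a2} holds for i.i.d.\ $\bu_i\sim\mathcal N(0,\boldsymbol\Sigma)$ whenever $\tr\boldsymbol\Sigma\le\sigma^2T$. More generally, let $\bu_i=\bA\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are independent and have independent, centered, uniformly sub-Gaussian entries. Then it holds with $\sigma^2\asymp\|\bA\|_F^2/T$.

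(b) By Jensen's inequality, it holds for every deterministic $\bU$ with $\max_iT^{-1}\sum_tu_{it}^2\le\sigma^2$. After conditioning on $\bU$, our uniform bounds therefore cover every random matrix that satisfies this bound and is independent of $\bB$. No weak dependence is needed in either dimension.
\end{exm}

Given $\bg$, the expectation of $\widehat m(\tau)$ is the product $\phi(\tau\bF'\bg)\,\E_Qe^{\tau\bg'\bu}$. Its zeros are those of the loadings together with those of the errors. For a typical $\bg$, Jensen's formula bounds their number in a fixed disc by $C(1+\sigma^2)$, whatever $T$ is. This is why a bounded working number can suffice. Conversely, the errors may contain a number of order $\sigma^2$ of independent copies of the loadings, attached to other time paths. An estimator must then keep all those paths.

The method needs $\phi$ to have enough zeros, and a normal law has none. We say that $\nu$ \emph{has a Gaussian component} if, for some unit vector $\be$, the variable $\be'\bb_i$ is normal and independent of $(\bI_r-\be\be')\bb_i$. For $r=1$ this means that $\nu$ is normal. Bounded loadings, which Fan and Liao (2022) assume, never have a Gaussian component.

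\subsection{Covering the factor space}

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\nu$ has no Gaussian component. There are constants $L_0,c,C$, depending only on $\nu$, such that if $L\ge L_0$ and $n\ge C(1+\sigma^2)$, then for all $N\ge2$ and all $T$,
$$\E\|\bM_{\widehat\bF}\bP_\bF\|^2\le C R^8N^{-c/(1+\sigma^2)} .$$
\end{thm}

The algorithm uses none of $r$, $\nu$ and $\sigma$. It only needs $L$ and $n$ to be large enough. The exponent reflects errors whose zeros nearly coincide with those of the loadings. In the following cases the same estimator has the parametric rate.

\begin{thm}\label{t2}
Under the conditions of Theorem \ref{t1}, $\E\|\bM_{\widehat\bF}\bP_\bF\|^2\le C'R^2/N$ in each of these cases:\\
(i) $T$, $\bF$ and $Q$ do not change with $N$;\\
(ii) $Q$ is Gaussian;\\
(iii) $\E_Q\|\bF'\bu/T\|^2\le c'$, for a constant $c'>0$ that depends only on $(\nu,\sigma)$.\\
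The constant $C'$ depends on $(\nu,\sigma,T,\bF,Q)$ in case (i), and only on $(\nu,\sigma)$ in cases (ii) and (iii).
\end{thm}

Case (i) gives short panels the rate that Fan and Liao (2022) obtain from ideal external weights. Case (iii) holds for all errors when $\sigma$ is small. It holds for large $T$ if $\|\E_Q\bu\bu'\|=o(T)$, which allows long memory. It also holds, with probability tending to one as $T\to\infty$, if $\bF$ is drawn independently of $(\bB,\bU)$ from a centered process with bounded spectral density. The left side of (iii) then has mean $O(\sigma^2/T)$, whatever the dependence in the errors.

\subsection{How many factors are needed}

Define the minimax risk
$$\mathcal R(N,T,R,\sigma)=\inf_{\widehat\bF}\sup\E\|\bM_{\widehat\bF}\bP_\bF\|^2 .$$
The supremum is over the factors and error laws allowed by Assumptions \ref{a1} and \ref{a2}. The infimum is over all estimators with at most $R$ columns. They may be randomized and may use $\nu$ and $\sigma$.

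\begin{thm}\label{t3}
Let $\nu$ be as in Assumption \ref{a1}, $R\ge r$ and $T\ge4R$. The following hold for every $N$.\\
(i) If $R\le c\sigma^2$, then $\mathcal R\ge1/2$.\\
(ii) If $\sigma\ge C$, then $\mathcal R\ge c'R^{-1}N^{-C/\sigma^2}$, where $c'>0$ depends only on $(\nu,\sigma)$.\\
(iii) If $\nu$ has a Gaussian component, then $\mathcal R\ge c\min\{1,\sigma^2/R,\sigma^4/R\}$.\\
(iv) The first $R$ principal components have risk at most $C(1+\sigma^2)(R^{-1}+N^{-1})$.
\end{thm}

The lower bounds use only errors that have mean zero and are i.i.d.\ across units. They are thus caused by serial dependence and serial heterogeneity, and not by cross-sectional dependence.

Let $R^*(\sigma)$ be the smallest $R$ for which $\sup_T\mathcal R(N,T,R,\sigma)\to0$ as $N\to\infty$. Clearly $R^*(\sigma)\ge r$. Theorems \ref{t1} and \ref{t3} give the following dichotomy.

\begin{cor}
Let $\nu$ be as in Assumption \ref{a1} and let $\sigma>0$. If $\nu$ has a Gaussian component, then $R^*(\sigma)=\infty$. Otherwise
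$$c(1+\sigma^2)\le R^*(\sigma)\le C(1+\sigma^2),$$
and for fixed $\sigma\ge C$, fixed $R\ge C\sigma^2$ and all large $N$,
$$N^{-C/\sigma^2}\le\sup_T\mathcal R(N,T,R,\sigma)\le N^{-c/\sigma^2}.$$
\end{cor}

A similar gap between a pointwise root-$N$ rate and a slower uniform rate occurs in finite mixtures (Heinrich and Kahn, 2018).

The tail condition in Assumption \ref{a2} cannot be relaxed to exponential tails.

\begin{prop}\label{p1}
There are a two-point law $\nu$ with $r=1$ and absolute constants $c,C$ with the following property. Replace Assumption \ref{a2} by the condition that the $\bu_i$ are i.i.d.\ and centered, with $\E\exp(c\|\bu_i\|/\sqrt T)\le C$. Then the minimax risk is at least $c/R^2$ for all $N$ and all $T\ge4R$.
\end{prop}

\section{Applications}

\subsection{Inference in factor-augmented regressions}

Consider a treatment $d_t$ that is confounded by the latent factors:
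$$y_t=\beta d_t+\boldsymbol\alpha'\bff_t+\eta_t,\qquad d_t=\boldsymbol\gamma'\bff_t+\varepsilon_t .$$
Stack the variables over $t$ and let $\widehat\beta=(\bd'\bM_{\widehat\bF}\bd)^{-1}\bd'\bM_{\widehat\bF}\by$.

\begin{ass}\label{a3}
(i) $\boldsymbol\alpha$ and $\boldsymbol\gamma$ are bounded.\\
(ii) Given $\widehat\bF$, the vector $\boldsymbol\varepsilon$ has mean zero and a covariance matrix of bounded norm. The same holds for $\boldsymbol\eta$ given $(\widehat\bF,\boldsymbol\varepsilon)$.\\
(iii) $\boldsymbol\varepsilon'\boldsymbol\varepsilon/T\to_P\sigma_\varepsilon^2>0$ and $\boldsymbol\varepsilon'\boldsymbol\eta/\sqrt T\to_d\mathcal N(0,v)$.
\end{ass}

\begin{thm}\label{t4}
Suppose Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, $\sigma$ is fixed and $N,T\to\infty$. Then $\sqrt T(\widehat\beta-\beta)\to_d\mathcal N(0,v/\sigma_\varepsilon^4)$ in each of these cases:\\
(i) the conditions of Theorem \ref{t2}(ii) or (iii) hold, $R$ is fixed and $T=o(N^2)$;\\
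(ii) the conditions of Theorem \ref{t1} hold, $R$ is fixed and $T=o(N^{2c/(1+\sigma^2)})$, with $c$ as in that theorem;\\
(iii) $\widehat\bF$ consists of $R$ principal components, with $\sqrt T\ll R\ll T$ and $T=o(N^2)$.
\end{thm}

This is the limit that would hold if the factors were observed. Case (iii) allows Gaussian loadings, at the cost of a diverging working number.

\subsection{Weak factors}

Suppose the eigenvalues of $\bB'\bB$ have order $N^\alpha$, $0<\alpha<1$, and the errors have size one. After rescaling, this is our model with $\sigma^2\asymp N^{1-\alpha}$. With informative external weights, a bounded $R$ suffices for every $\alpha>0$ (Fan and Liao, 2022, Example 2.1). Without them, Theorem \ref{t3}(i) shows that every estimator with $R\le\min(cN^{1-\alpha},T/4)$ is inconsistent in the worst case. By Theorem \ref{t3}(iv), $R\gg N^{1-\alpha}$ principal components suffice. For weak factors, then, external weights can be replaced only by polynomially many extra factors.

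\section{Conclusion}

When the loadings are i.i.d., sub-Gaussian and independent of thin-tailed errors, bounded over-estimation can replace external weights exactly when the centered loading law has no Gaussian component. The working number that is needed has the order of one plus the noise-to-signal ratio. We have determined this number, and the exponent of the worst-case rate, up to constants that depend on the loading law. The exact constants remain open.

\appendix
\section{Technical Proofs}

Except in the proof of Theorem \ref{t4}, we divide $\bx_i$, $\bu_i$ and $\bF$ by $\sqrt T$ and multiply $\bg$ by $\sqrt T$. Thus $\bg\sim\mathcal N(0,\bI_T)$, and $\bF'\bF$ has eigenvalues in $[1/2,2]$. Let $\bx=\bF\bb+\bu$ with independent $\bb\sim\nu$ and $\bu\sim Q$. Put
$$\phi(\bs)=\E e^{\bs'\bb},\qquad \Phi(\bt)=\E e^{\bt'\bx}=\phi(\bF'\bt)\,\E e^{\bt'\bu}.$$
Both functions are entire. For $\Phi$, this holds because $\E e^{\bt'\bu}$ is convex on $\RR^T$ and finite almost everywhere.

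\subsection{A key proposition on colliding zeros}

A \emph{branch} is a bounded holomorphic function $\tau_0$ on a complex ball $\{\|\bs-\bs_0\|<2a\}$, with $\bs_0\in\RR^r$ and $a\le1$, such that $\phi(\tau_0(\bs)\bs)=0$. Its \emph{base} $O$ is the real ball of radius $a$ about $\bs_0$.

The next proposition shows that the zeros of $\Phi(\tau\bg)$ near a branch jointly produce a vector close to the factor space, even if some of them come from the errors. The proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986), together with Lemma \ref{l1} below.

\begin{prop}\label{pk}
Fix a branch $\tau_0$, a number $\rho\ge1+\sup|\tau_0|$ and $p\in(0,1)$. There are constants $C_0,\dots,C_3\ge1$, depending only on these and on $\nu$, with the following property. Put $A=C_0(1+\sigma^2)$, and let $G$ be the set of $\bg$ such that
$$\|\bF'\bg\|\le C_1,\qquad \E_\bu e^{12\rho|\bg'\bu|}\le e^A,\qquad \E_\bx e^{12\rho|\bg'\bx|}\le e^A.$$
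Let $0<\delta\le1/4$ and $\Lambda=C_2A\log(A/\delta)$. Let $\delta_1$ be uniform on $[\delta,2\delta]$ and independent of $\bg$. When $\bF'\bg\in O$, let $\Gamma$ be the circle of radius $\delta_1$ about $\tau_0(\bF'\bg)$, let $k\ge1$ be the number of zeros of $\tau\mapsto\Phi(\tau\bg)$ inside it, and set
$$\bZ=\frac1{2\pi\mathrm i}\oint_\Gamma\tau\,\frac{\nabla\Phi(\tau\bg)}{\Phi(\tau\bg)}\,d\tau .$$
Then, outside an event of probability $p$, we have $\bg\in G$, and $\bF'\bg\in O$ implies
\begin{align}
\min_{\tau\in\Gamma}|\Phi(\tau\bg)|&\ge e^{-\Lambda},\label{low}\\
\|\bZ+k\bF\nabla\tau_0(\bF'\bg)\|&\le C_3\delta\Lambda^2.\label{dir}
\end{align}
\end{prop}

\begin{proof}
Constants in this proof may also depend on $(\tau_0,\rho,p)$.

\emph{Step 1: the set $G$ and the bound \eqref{low}.} The variable $\log\E_\bu\cosh(12\rho\bg'\bu)$ is nonnegative and has mean at most $1+144\rho^2\sigma^2$. Also $\E\|\bF'\bg\|^2\le2r$ and $\E_\bb e^{12\rho|\bg'\bF\bb|}\le2e^{C\|\bF'\bg\|^2}$. By Markov's inequality, $\mathbb P(\bg\notin G)\le p/5$ for suitable $C_1$ and $C_0$.

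Let $\bg\in G$. By Lemma \ref{l1}, $\Phi(\tau\bg)$ has at most $2A$ zeros in $|\tau|\le2\rho$. Except with probability $p/5$ over $\delta_1$, all of them are at distance at least $p\delta/(20A)$ from $\Gamma$. The lower bound in Lemma \ref{l1} then gives \eqref{low} for large $C_2$. Note that $\Lambda\ge A$.

\emph{Step 2: a logarithmic derivative along the branch.} Let $\bh$ be an independent copy of $\bg$, and put
$$\bg_w=\bg\cos w+\bh\sin w,\qquad \bh_w=-\bg\sin w+\bh\cos w.$$
For real $w$, the pair $(\bg_w,\bh_w)$ has the law of $(\bg,\bh)$. Fix $\omega\in\CC$ with $|\omega|\le2\delta$. Wherever $\tau_0(\bF'\bg_w)$ is defined, let
$$\psi(w)=\Phi\big((\tau_0(\bF'\bg_w)+\omega)\,\bg_w\big).$$
For real $w$, let $\mathcal E_w$ be the event that $\bF'\bg_w\in O$, both $\bg_w$ and $\bh_w$ lie in $G$, and $|\psi(w)|\ge e^{-\Lambda}$. We claim that
\begin{equation}\label{logder}
\E\big[\,|\psi'(0)/\psi(0)|\,1_{\mathcal E_0}\big]\le C\Lambda^2 .
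\end{equation}

Put $w_0=a/(16C_1)$, and suppose $\mathcal E_{w_1}$ occurs for some $w_1\in[0,w_0]$. We have $\bg_w=\bg_{w_1}\cos(w-w_1)+\bh_{w_1}\sin(w-w_1)$. For complex $w$ with $|w-w_1|\le4w_0$, it follows that $\|\bF'\bg_w-\bF'\bg_{w_1}\|<a$. Hence $\psi$ is holomorphic on this disc. By the Cauchy--Schwarz inequality it satisfies there
$$|\psi(w)|\le\E_\bx\exp(2\rho|\bg_{w_1}'\bx|+2\rho|\bh_{w_1}'\bx|)\le e^A.$$
This has two consequences. First, Cauchy's estimate gives $|\psi'/\psi|\le Ce^{2\Lambda}$ at every such $w_1$. Second, Lemma \ref{l1}, centered at one such $w_1$, gives at most $C\Lambda$ points $z_l$ with $|\psi'/\psi|\le C\Lambda+\sum_l|w-z_l|^{-1}$ on $[0,w_0]$. Therefore
$$\int_0^{w_0}\Big|\frac{\psi'(w)}{\psi(w)}\Big|1_{\mathcal E_w}\,dw\le C\Lambda+\sum_l\int_0^{w_0}\min\Big\{Ce^{2\Lambda},\frac1{|w-z_l|}\Big\}dw\le C\Lambda^2 .$$
The bound is trivial if no $\mathcal E_{w_1}$ occurs. The integrand on the left is a fixed function of $(\bg_w,\bh_w)$, so its mean does not depend on $w$. This proves \eqref{logder}.

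\emph{Step 3: the bound \eqref{dir}.} With $\tau=\tau_0(\bF'\bg)+\omega$, the chain rule gives
$$\frac{\psi'(0)}{\psi(0)}=\big\{\tau\bh+(\bh'\bF\nabla\tau_0)\,\bg\big\}'\,\frac{\nabla\Phi(\tau\bg)}{\Phi(\tau\bg)} .$$
Integrate over $|\omega|=\delta_1$ and divide by $2\pi\mathrm i$. By the argument principle, the result is $\bh'(\bZ+k\bF\nabla\tau_0)$.

Let $\mathcal E$ be the event that $\bF'\bg\in O$, both $\bg$ and $\bh$ lie in $G$, and \eqref{low} holds. It implies $\mathcal E_0$ for every $\omega$ on this circle. Fubini's theorem and \eqref{logder} give
$$\E\big[\,|\bh'(\bZ+k\bF\nabla\tau_0)|\,1_{\mathcal E}\big]\le C\delta\Lambda^2 .$$
The vector $\bZ+k\bF\nabla\tau_0$ does not depend on $\bh$. For any nonzero $\bv\in\CC^T$ we have $\mathbb P(|\bh'\bv|\le t\|\bv\|)\le2t$. Now \eqref{dir} follows after allowing probability $p/5$ each for the event $\bh\notin G$, for Markov's inequality, and for this last bound.
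\end{proof}

The next three lemmas do not use Proposition \ref{pk}.

\begin{lem}\label{l1}
Let $\psi$ be holomorphic near $\{|z|\le4\rho\}$, with $\psi(0)\ne0$ and $|\psi|\le e^A|\psi(0)|$ there, where $A\ge1$. Then $\psi$ has at most $2A$ zeros $z_l$ in $|z|\le2\rho$. For $|z|\le\rho$ and an absolute constant $C$,
$$\Big|\frac{\psi'(z)}{\psi(z)}-\sum_l\frac1{z-z_l}\Big|\le\frac{CA}\rho,\qquad |\psi(z)|\ge|\psi(0)|e^{-CA}\prod_l\frac{|z-z_l|}{2\rho}.$$
\end{lem}

\begin{proof}
The count follows from Jensen's formula. The first inequality is Lemma $\alpha$ in Section 3.9 of Titchmarsh (1986). It bounds the logarithmic derivative of $\psi(z)/\prod_l(z-z_l)$. Integrating from $0$ to $z$ gives the second.
\end{proof}

Let $\Psi$ be entire on $\CC^q$, with $\Psi(0)=1$. Call a zero $\tau^\circ$ of $\tau\mapsto\Psi(\tau\bs^\circ)$ \emph{regular} if, near $(\tau^\circ,\bs^\circ)$,
\begin{equation}\label{reg}
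\Psi(\tau\bs)=(\tau-\tau_0(\bs))^k\,\Psi_1(\tau,\bs),
\end{equation}
where $\tau_0$ and $\Psi_1$ are holomorphic and $\Psi_1$ does not vanish.

\begin{lem}\label{l2}
(i) For almost every $\bs\in\RR^q$, all zeros of $\tau\mapsto\Psi(\tau\bs)$ are regular.\\
(ii) Suppose $\nu$ has no Gaussian component. Then there are branches $\tau_1,\dots,\tau_r$ with bases $O_1,\dots,O_r$, and $\delta_0\in(0,1/4]$, with two properties. For all $\bs_j\in O_j$, the matrix $(\nabla\tau_1(\bs_1),\dots,\nabla\tau_r(\bs_r))$ has smallest singular value at least $c$. For each $j$, the factorization \eqref{reg} holds for $\phi$ and $\tau_j$ near the set $\{\bs\in O_j,\ |\tau-\tau_j(\bs)|\le2\delta_0\}$.
\end{lem}

\begin{proof}
(i) Fix $\rho$, and let $S_\rho$ be the set of real $\bs$ that have an irregular zero in $|\tau|\le\rho$. Given $\bs^\circ$, apply the Weierstrass preparation theorem at each of its finitely many zeros in this disc. The square-free part of each Weierstrass polynomial has a discriminant that is not identically zero. Where these discriminants do not vanish, the zeros are regular. So $S_\rho$ is locally contained in the zero set of a nonzero holomorphic function, and it is a null set.

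We also record a consequence. A holomorphic function on a ball either vanishes on a whole chord or has isolated zeros on it. By Fubini's theorem, the first case occurs only for a null set of chords in a given direction. Hence, for fixed $\be$ and almost every $\bs$, the segment $[\bs,\bs+\be]$ meets each $S_\rho$ in finitely many points.

(ii) Take $\Psi=\phi$. Consider the complex span of the gradients $\nabla\tau_0(\bs)$, over all real $\bs$ and all their regular zeros. This span is closed under conjugation. If it is not $\CC^r$, some real unit vector $\be$ annihilates it.

Suppose so, and take a segment $[\bs,\bs+\be]$ as above. Let $\chi$ be continuous with compact support in $\CC$. By Hurwitz's theorem, the sum of $\chi$ over the zeros is continuous along the segment. It is locally constant except at finitely many points, because $\be'\nabla\tau_0=0$. So it is constant. Thus $\phi(\tau\bs)$ and $\phi(\tau(\bs+\be))$ have the same zeros, with the same multiplicities.

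Both functions have order at most two in $\tau$. As in the proof of Cram\'er's theorem, Hadamard's factorization shows that their ratio is the exponential of a quadratic. For $j\ge3$, the $j$th cumulant $\kappa_j(\bs)$ of $\bs'\bb$ therefore satisfies $\kappa_j(\bs+\be)=\kappa_j(\bs)$ for almost every $\bs$. Being a polynomial, $\kappa_j$ is constant in the direction $\be$. Hence $\phi(\bs+t\be)=\phi(\bs)e^{t^2/2}$ for $\bs\perp\be$. This says that $\nu$ has a Gaussian component, a contradiction.

So there are $r$ regular zeros with linearly independent gradients. Choose $\delta_0$ small, and then the radius $a$ small.
\end{proof}

\begin{lem}\label{l3}
For every unit vector $\bv\in\RR^T$, the output of Step 3 satisfies
$$\|\bM_{\widehat\bF}\bv\|\le(d+2)\max\{\med_j\dist(\bv,V_j),\,1/N\}.$$
\end{lem}

\begin{proof}
Let $\zeta$ denote the maximum on the right. Then $\dist(\bv,\mathcal V)\le\zeta$, which settles the case $\dim\mathcal V\le2d$. Otherwise the chosen vectors $\bv_1,\dots,\bv_{2d+1}$ span a positive volume, since $\mathcal A$ contains the unit ball of $\mathcal V$.

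Each $\bv_l$ is within distance one of more than half of the batches. So some $V_j$ is within distance one of $d+1$ of these vectors. Their projections onto $V_j$ are linearly dependent. Scale the dependence so that its largest coefficient is one. This shows that some $\bv_l$ is within distance $d+1$ of the span of the others, and hence so is the dropped vector.

The volume is maximal, so no point of $\mathcal A$ is farther from the span of $\widehat\bF$ than the dropped vector. Apply this to $\bP_{\mathcal V}\bv/\zeta\in\mathcal A$ and add $\dist(\bv,\mathcal V)$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Take the branches of Lemma \ref{l2}(ii) and put $\rho=1+\max_j\sup|\tau_j|$. Since $\bF'\bg\sim\mathcal N(0,\bF'\bF)$, we have $\mathbb P(\bF'\bg\in O_j)\ge c$. Choose $L_0$ so that, with probability at least $7/8$, every $O_j$ contains $\bF'\bg$ for one of the first $L_0$ directions in a batch. Apply Proposition \ref{pk} to each branch, with $p=1/(40rL_0)$ and common constants. These constants depend only on $\nu$.

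\emph{Step 1: the sampling error.} Let $\widehat\bv(\tau)=N^{-1}\sum_i\bx_ie^{\tau\bg'\bx_i}$. Given $\bg$, the means of $\widehat m(\tau)$ and $\widehat\bv(\tau)$ are $\Phi(\tau\bg)$ and $\nabla\Phi(\tau\bg)$. Define a function of the data by
$$\epsilon^2=\frac1N+\E_\bg\Big[1_{\{\bg\in G\}}\sup_{|\tau|\le2\rho}\big\{|\widehat m(\tau)-\Phi(\tau\bg)|^2+\|\widehat\bv(\tau)-\nabla\Phi(\tau\bg)\|^2\big\}\Big].$$
By Cauchy's formula, the supremum is at most $C$ times the average of the same expression over $|\tau|=3\rho$. On that circle, for $\bg\in G$, independence across units bounds its mean by
$$N^{-1}\E_\bx(1+\|\bx\|^2)e^{6\rho|\bg'\bx|}\le C(1+\sigma^2)e^{A/2}/N.$$
Hence
\begin{equation}\label{eps}
\E\epsilon^2\le Ce^A/N .
\end{equation}

\emph{Step 2: one direction.} Condition on the data and fix $\delta\le\delta_0$. By Markov's inequality, except with probability $p$, $\bg\in G$ implies that both sampling errors are at most $C_4\epsilon$ on $|\tau|\le2\rho$. Suppose that this holds, that $\bF'\bg\in O_j$, and that the conclusions of Proposition \ref{pk} hold for $\tau_j$. Suppose also that $C_4\epsilon\le e^{-\Lambda}/2$.

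Then $|\widehat m|\le e^A+1$ on $|\tau|\le2\rho$, and $\widehat m(0)=1$. By Jensen's formula, $\widehat m$ has at most $3A$ zeros in $|\tau|\le\rho$. For $n\ge3A$, all of them are listed by the algorithm. By \eqref{low}, $|\widehat m|\ge e^{-\Lambda}/2$ on $\Gamma$, so we may define
$$\widehat\bZ=\frac1{2\pi\mathrm i}\oint_\Gamma\tau\,\frac{\widehat\bv(\tau)}{\widehat m(\tau)}\,d\tau .$$
The residue at a zero of multiplicity $q$ is a linear combination of $\widehat\bv,\dots,\widehat\bv^{(q-1)}$ at that zero. These are the weighted averages computed by the algorithm. Hence $\bM_V\widehat\bZ=0$.

On $\Gamma$ we have $\|\nabla\Phi(\tau\bg)\|\le Ce^A$, so $\|\widehat\bZ-\bZ\|\le C\epsilon e^{3\Lambda}$. Since $k\ge1$,
\begin{equation}\label{one}
\|\bM_V\bF\nabla\tau_j(\bF'\bg)\|\le\|\bZ+k\bF\nabla\tau_j(\bF'\bg)\|+C\epsilon e^{3\Lambda}.
\end{equation}

\emph{Step 3: one batch.} Take a union bound over the $r$ branches and the first $L_0$ directions. By \eqref{dir}, \eqref{one} and Lemma \ref{l2}(ii), with conditional probability at least $3/4$,
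\begin{equation}\label{batch}
\|\bM_V\bP_\bF\|\le C(\delta\Lambda^2+\epsilon e^{3\Lambda}).
\end{equation}
If $C_4\epsilon>e^{-\Lambda}/2$, this bound is trivial.

Choose $\delta=A\epsilon^{1/(6C_2A)}$, which is allowed because we have conditioned on the data. If $\delta\le\delta_0$, then $\Lambda=\frac16\log(1/\epsilon)$, and \eqref{batch} yields
$$\|\bM_V\bP_\bF\|\le CA^3\epsilon^{1/(12C_2A)}.$$
If $\delta>\delta_0$, this last bound is trivial for large $C$.

\emph{Step 4: pooling.} Given the data, the batches are independent. By Hoeffding's inequality, more than half of them satisfy the last bound, except with probability $e^{-J/8}\le1/N$. Lemma \ref{l3}, Jensen's inequality and \eqref{eps} give
$$\E\|\bM_{\widehat\bF}\bP_\bF\|^2\le CR^2A^6(Ce^A/N)^{1/(12C_2A)}+CR^2/N .$$
Since $A\le R$ and $(Ce^A)^{1/A}\le C$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{t2}}

Fix a branch $\tau_j$ and suppose $\bF'\bg\in O_j$. Let $D$ be the closed disc of radius $2\delta$ about $\tau_j(\bF'\bg)$. Suppose that, for $(\tau,\widetilde\bg)$ near $D\times\{\bg\}$,
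\begin{equation}\label{fac}
\Phi(\tau\widetilde\bg)=(\tau-\tau_j(\bF'\widetilde\bg))^k\times(\text{a nonvanishing holomorphic function}).
\end{equation}
The integrand in $\bZ$ is the logarithmic gradient of the left side with respect to $\widetilde\bg$. Its only pole in $D$ has residue $-k\bF\nabla\tau_j$. So the first term on the right of \eqref{one} is zero.

It thus suffices to find a fixed $\delta\le\delta_0$ for which the probability that $\bF'\bg\in O_j$ and \eqref{fac} fails is at most $3p$. The union bound in Step 3 then costs at most $5prL_0=1/8$. It gives $\|\bM_V\bP_\bF\|\le C'\epsilon$ with conditional probability at least $3/4$, and Step 4 completes the proof.

\emph{Case (i).} Apply Lemma \ref{l2}(i) to $\Phi$. For almost every $\bg$, the zero $\tau_j(\bF'\bg)$ is regular. The function in its factorization must be $\widetilde\bg\mapsto\tau_j(\bF'\widetilde\bg)$, since this is a zero for all nearby $\widetilde\bg$. So \eqref{fac} holds for all $\delta$ below a positive random threshold. Take $\delta$ small enough.

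\emph{Case (ii).} The function $\E e^{\bt'\bu}$ has no zeros. Lemma \ref{l2}(ii) gives \eqref{fac} with $\delta=\delta_0$.

\emph{Case (iii).} By Lemma \ref{l2}(ii), it suffices that $\E_\bu e^{\tau\bg'\bu}\ne0$ on $D$. Put $\bg_\perp=\bM_\bF\bg$ and $\psi(\tau)=\E_\bu e^{\tau\bg_\perp'\bu}$. The vector $\bg_\perp$ is the midpoint of $\bg$ and $(\bI-2\bP_\bF)\bg$. Both lie in $G$ except with probability $2p$, and in that case $\E_\bu e^{12\rho|\bg_\perp'\bu|}\le e^A$.

This last inequality depends only on $\bg_\perp$. It implies that $\psi$ has at most $2A$ zeros in $|\tau|\le2\rho$, and these zeros are independent of $\bF'\bg$. The function $\tau_j$ is analytic and nonconstant, so it maps Lebesgue measure on $O_j$ to a finite measure without atoms. The density of $\bF'\bg$ is bounded. Hence, for some $\delta=\delta(\nu,\sigma)$, the probability that one of these zeros is within $3\delta$ of $\tau_j(\bF'\bg)$ is at most $p$.

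Outside these events, Lemma \ref{l1} gives $|\psi|\ge e^{-CA}(\delta/2\rho)^{2A}$ on $D$. On the other hand, for $\tau\in D$,
$$|\E_\bu e^{\tau\bg'\bu}-\psi(\tau)|\le\rho\,\E_\bu\big[|\bg'\bP_\bF\bu|\,e^{\rho|\bg'\bu|+\rho|\bg_\perp'\bu|}\big]\le Ce^A(\E\|\bF'\bu\|^2)^{1/2}.$$
This is smaller than the lower bound for $|\psi|$ when $c'$ is small. \qed

\subsection{Proof of Theorem \ref{t3}}

\emph{Part (i).} Let $K=\lceil2R/r\rceil$. Take $T\times r$ matrices $\bF_1,\dots,\bF_K$ whose columns are jointly orthonormal. Let each unit be distributed as $\sum_l\bF_l\bb^{(l)}$, with independent $\bb^{(l)}\sim\nu$. For every $j$, this is our model with factor matrix $\bF_j$ and error $\bu=\sum_{l\ne j}\bF_l\bb^{(l)}$.

We have $\E\|\bu\|^4\le CR^2$ and $\E_\bg\log\E_\bu\cosh(t\bg'\bu)\le CRt^2$. So Assumption \ref{a2} holds when $R\le c\sigma^2$. The law of the data does not depend on $j$, and
$$\frac1K\sum_j\|\bM_{\widehat\bF}\bF_j\|^2\ge\frac1{Kr}\sum_j\|\bM_{\widehat\bF}\bF_j\|_F^2\ge1-\frac R{Kr}\ge\frac12 .$$

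\emph{A common construction.} For the other lower bounds let $K=3R$ and $0<\delta\le1$. Let the $r$ columns of $\bF_0$, together with $\bq_1,\dots,\bq_K$, be orthonormal. For a unit vector $\be\in\RR^r$ put
$$\bF_j=\bF_0+\delta\bq_j\be',\qquad \bv_0=\bF_0\be,\qquad \bv_j=\bF_j\be=\bv_0+\delta\bq_j .$$
Each $\bF_j$ satisfies Assumption \ref{a1}(i).

\begin{lem}\label{l4}
Suppose $K$ models with factor matrices $\bF_1,\dots,\bF_K$ give laws of $\bX$ that are within total variation distance $1/4$ of a common law. Then every estimator with $R$ columns has risk at least $\delta^2/32$ in one of them.
\end{lem}

\begin{proof}
The Gram matrix of any $m$ of $\bv_1,\dots,\bv_K$ is at least $\delta^2\bI$. Their squared distances to an $R$-dimensional space therefore sum to at least $(m-R)\delta^2$. So at most $4R/3<K/2$ of them lie within $\delta/2$ of that space. Averaged over $j$, the probability under model $j$ that $\|\bM_{\widehat\bF}\bv_j\|>\delta/2$ is thus at least $1/2-1/4$. Finally, $\|\bv_j\|^2\le2$.
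\end{proof}

\emph{Part (ii).} Let $k=\lfloor c\sigma^2\rfloor\ge2$ and $\delta=\theta/\sqrt K$, with $\theta$ small. Write $C_k$ for constants that depend on $(\nu,k)$. In model $j$, the coordinates of the error along the $\bq_l$ with $l\ne j$ are independent $\mathcal N(0,1/K)$. The remaining part of the error is independent of these and equals $\bF_0\boldsymbol\xi+K^{-1/2}z\bq_j$. We now construct the law of $(\boldsymbol\xi,z)\in\RR^{r+1}$.

In these coordinates the common component $\bF_j\bb$ is $(\bb,\theta\be'\bb)$. Call its law $\mu_\theta$. Let $\Delta=\mu_0-\mu_\theta$, and let $\mathcal N$ be the standard normal law on $\RR^{r+1}$. Define the signed measure
$$\widetilde Q=\sum_{l=0}^{k-1}\mu_0^{*(k-1-l)}*\Delta^{*l}*\mathcal N .$$
It has mass one and mean zero, because $\Delta$ has zero mass and zero mean. The sum telescopes:
\begin{equation}\label{tel}
\mu_\theta*\widetilde Q=\mu_0^{*k}*\mathcal N-\Delta^{*k}*\mathcal N .
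\end{equation}
Let $p_0$ be the standard normal density. For independent $\bb^{(l)}\sim\nu$, define the difference operators $D_lf(z)=f(z)-f(z-\theta\be'\bb^{(l)})$. The last term of \eqref{tel} has total variation at most
$$\E\|D_1\cdots D_kp_0\|_{L^1}\le\theta^k\|p_0^{(k)}\|_{L^1}.$$

Next we turn $\widetilde Q$ into a probability law. Let $P_0$ be the joint law of $\bb^{(1)},\dots,\bb^{(k-1)}$ and an independent $(\boldsymbol\zeta,z)\sim\mathcal N$. Then $\widetilde Q$ is the image of $(1+H)\,dP_0$ under the map to $(\boldsymbol\zeta+\sum_l\bb^{(l)},z)$, where
$$H=\sum_{l=1}^{k-1}\frac{D_1\cdots D_lp_0(z)}{p_0(z)} .$$
Let $\Omega$ be the event that $|z|$ and all $|\be'\bb^{(l)}|$ are at most $\theta^{-1/4}$. On $\Omega$ we have $|H|\le C_k\theta^{1/2}$. The measure $(1+H)\,dP_0$ is a signed sum of at most $2^k$ probability laws whose moments are bounded uniformly in $\theta\le1$. So its variation and its absolute first moments outside $\Omega$ are at most $C_k\theta^k$.

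Restrict $(1+H)\,dP_0$ to $\Omega$ and normalize it. For small $\theta$ this gives a probability law with density at most $3/2$ relative to $P_0$. Its image is within $C_k\theta^k$ of $\widetilde Q$ in total variation, and the mean of the image has norm at most $C_k\theta^k\le1$. Subtract this mean, and take the result as the law of $(\boldsymbol\xi,z)$.

The density bound gives $\E\|\bu\|^4\le Ck^2$ and
$$\E_\bg\log\E_\bu\cosh(t\bg'\bu)\le|t|+\log(3/2)+Ckt^2\le1+Ckt^2 .$$
So Assumption \ref{a2} holds if $c$ is small.

A shift of size $C_k\theta^k$ changes $\mu_0^{*k}*\mathcal N$ by at most $C_k\theta^k$ in total variation. By \eqref{tel}, the law of one unit in model $j$ is therefore within $C_k\theta^k$ of the law of
$$\bF_0\Big(\boldsymbol\zeta+\sum_{l=1}^k\bb^{(l)}\Big)+K^{-1/2}\sum_{l=1}^Kz_l\bq_l,$$
where the $z_l$ are independent standard normals. This law does not depend on $j$. Choose $\theta=c_kN^{-1/k}$ with $c_k$ so small that $NC_k\theta^k\le1/4$. Lemma \ref{l4} gives $\mathcal R\ge c'R^{-1}N^{-2/k}$.

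\emph{Part (iii).} Let $\be$ be the direction of the Gaussian component. Then $\bF_j\bb=\bF_0(\bI-\be\be')\bb+\bv_j\,\be'\bb$, and the two terms are independent. Put $s=\min(1,\sigma^2/2)$, $\delta^2=\min\{1,s\sigma^2/(4K)\}$ and
$$\bS=(1+s)\bv_0\bv_0'+(1+s^{-1})\delta^2\sum_l\bq_l\bq_l' .$$
By the Cauchy--Schwarz inequality, $\bS-\bv_j\bv_j'$ is positive semidefinite. Its trace is at most $s+2K\delta^2/s\le\sigma^2$. In model $j$ take $\bu_i\sim\mathcal N(0,\bS-\bv_j\bv_j')$. The law of the data does not depend on $j$, and Lemma \ref{l4} applies.

\emph{Part (iv).} By Chebyshev's inequality, the smallest eigenvalue of $\bB'\bB$ is at least $N/2$ except with probability $C/N$. On this event $\bF=(\bX-\bU)'\bB(\bB'\bB)^{-1}$, so
$$\|\bM_{\widehat\bF}\bF\|^2\le\frac4N\|\bM_{\widehat\bF}\bX'\|^2+\frac8{N^2}\|\bU'\bB\|_F^2 .$$
Here $\|\bM_{\widehat\bF}\bX'\|$ is the $(R+1)$th singular value of $\bX$. By Weyl's inequality its square is at most $\|\bU\|_F^2/(R+1-r)$. Finally, $\E\|\bU'\bB\|_F^2=r\E\|\bU\|_F^2\le CN\sigma^2$. \qed

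\subsection{Proof of Proposition \ref{p1}}

Let $b=h(\xi-1/4)$, where $\xi$ is Bernoulli with parameter $1/4$ and $h=4/\sqrt3$. Use the common construction with $\delta=1/K$. On the span of $\bv_0,\bq_1,\dots,\bq_K$, consider the density
$$f(\bx)\propto\exp\{-(|\bv_0'\bx|+K\|\bM_{\bv_0}\bx\|)/12\}.$$
A shift by $h\bv_j$ changes $f$ by a factor of at most $e^{h/6}<3/2$. Hence
$$f_j(\bx)=\frac43\sum_{l\ge0}\Big(-\frac13\Big)^lf(\bx-lh\bv_j)$$
satisfies $0\le f_j\le\frac83f$ and integrates to one. Moreover, $\frac34f_j(\bx)+\frac14f_j(\bx-h\bv_j)=f(\bx)$.

Let $\bu-h\bv_j/4$ have density $f_j$. Then $\bv_jb+\bu$ has density $f$ for every $j$. As $f$ is symmetric, $\bu$ is centered. Under $f$, the variable $|\bv_0'\bx|/12$ is exponential and $K\|\bM_{\bv_0}\bx\|/12$ is Gamma with shape $K$. So $\E e^{c\|\bu\|}\le C$ uniformly in $K$. Lemma \ref{l4} completes the proof. \qed

\subsection{Proof of Theorem \ref{t4}}

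Let $\ell=\|\bM_{\widehat\bF}\bP_\bF\|$, so that $\|\bM_{\widehat\bF}\bF\|\le\sqrt{2T}\,\ell$. By Assumption \ref{a3}(ii), $\bF'\bM_{\widehat\bF}\boldsymbol\varepsilon$ and $\bF'\bM_{\widehat\bF}\boldsymbol\eta$ are $O_P(\sqrt T\ell)$. Also $\|\bP_{\widehat\bF}\boldsymbol\varepsilon\|$ and $\boldsymbol\varepsilon'\bP_{\widehat\bF}\boldsymbol\eta$ are $O_P(\sqrt R)$. Therefore
\begin{align*}
T^{-1}\bd'\bM_{\widehat\bF}\bd&=T^{-1}\boldsymbol\varepsilon'\boldsymbol\varepsilon+O_P(\ell^2+R/T),\\
T^{-1/2}\bd'\bM_{\widehat\bF}(\bF\boldsymbol\alpha+\boldsymbol\eta)&=T^{-1/2}\boldsymbol\varepsilon'\boldsymbol\eta+O_P\big(\sqrt T\ell^2+\ell+\sqrt{R/T}\big).
\end{align*}
In each case $R=o(T)$. Theorems \ref{t2}, \ref{t1} and \ref{t3}(iv), respectively, give $\sqrt T\ell^2=o_P(1)$. The result follows from Assumption \ref{a3}(iii). \qed

\section*{References}
\small
\begin{description}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
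\item Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. \emph{Electronic Journal of Statistics} 14. arXiv:1811.00306.
\item Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{Journal of Machine Learning Research} 7, 247--282.
\item Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics} 149, 12--25.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{Proceedings of STOC 2017}.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117. arXiv:1908.01252.
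\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\item Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proceedings of STOC 2014}.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.
\item Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. \emph{Journal of the Optical Society of America A} 4, 180--188.
\item Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.
\item Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
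\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.
\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\item Titchmarsh, E. C. (1986). \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.
\item Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80, 897--902.
\end{description}

\end{document}
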